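# A Short Proof of Consistency for Smoothed Adversarially Robust Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob (2024) showed that minimizing a smoothed robust 0/1 loss over linear classifiers is consistent under a small-ball assumption, with excess adversarial risk $\widetilde O(\sqrt{d/n})$ for a suitable bandwidth. We give a short, self-contained proof. The smoothed empirical risk is an average of unsmoothed empirical risks over a random attack budget, and averaging cannot increase a uniform error. One deviation bound for ordinary half-spaces, which we also prove, therefore handles all budgets and bandwidths at once. The argument gives explicit constants, and it obtains the $\widetilde O(\sqrt{d/n})$ rate from a first moment of the smoothing kernel in place of exponential tails.

## 1. Introduction

A classifier that is accurate on clean inputs may fail after small adversarial perturbations. For linear models, the usual convex surrogates are not calibrated for the resulting robust 0/1 loss (Bao et al., 2020). Dohmatob (2024), cited below as [D], proposed a non-convex smoothing of that loss with a vanishing bandwidth, and proved consistency without parametric assumptions.

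The proof in [D] compares the smoothed and unsmoothed losses on the sample. It must then count, uniformly over classifiers, the sample points near the discontinuity of the loss. This takes a second uniform law of large numbers, with its own VC dimension computation. We show that this step can be removed. Our results are as follows.

– *Risk-Consistency.* Theorem 4.1 is a finite-sample form of the main result, Theorem 4.1 of [D]. Its proof consists of an averaging identity (Lemma 3.1), the triangle inequality (Appendix A), and the half-space bound (Appendix C). No result of [D] or of empirical process theory is assumed.

– *Minimax Rate.* Theorem 4.2 recovers Theorem 4.2 of [D] in a few more lines, for more kernels and a wider range of bandwidths.

## 2. Preliminaries and Problem Setting

### 2.1. Linear Classification and Adversarial Attacks

Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be iid in $\mathbb R^d\times\{\pm1\}$, and put $z=yx$ and $z_i=y_ix_i$. Attacks are measured in an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. The models are $f_w(x)=x^\top w$ with $\|w\|_\star=1$, and they form the class $\mathcal F_{\rm lin}$.

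### 2.2. Adversarial Risk and Adversarial Regret

For $w\in\mathbb R^d$ and $u\in\mathbb R$, the true and empirical distribution functions of the margin are

$$F_w(u)=\mathbb P(z^\top w\le u),\qquad \widehat F_w(u)=\frac1n\#\{i: z_i^\top w\le u\}.$$

An optimal attack of budget $\epsilon\ge0$ lowers the margin of $f_w\in\mathcal F_{\rm lin}$ by exactly $\epsilon$. The adversarial risk and regret are thus

$$E_\epsilon(f_w)=F_w(\epsilon),\qquad R_\epsilon(f)=E_\epsilon(f)-\inf_{g\in\mathcal F_{\rm lin}}E_\epsilon(g).$$

Ties have probability zero under Assumption 4.1 below, so the convention for them does not matter.

### 2.3. Notations

We write

$$\Delta_n=\sup_{w\in\mathbb R^d,\ u\in\mathbb R}|\widehat F_w(u)-F_w(u)|,\qquad r_n=\sqrt{\frac{d\log n}{n}}.$$

Thus $\Delta_n$ is the largest error of an empirical frequency over the closed half-spaces of $\mathbb R^d$. It involves no norm, budget or bandwidth. "W.h.p." means with probability tending to 1.

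## 3. The Estimator

### 3.1. Smooth Surrogate for the Adversarial Loss

Let $Q:\mathbb R\to[0,1]$ be non-increasing, with $Q(-\infty)=1$ and $Q(+\infty)=0$. Up to its values at jumps, $Q$ is the survival function of a real random variable $\xi$, which we take independent of the data:

$$\mathbb P(\xi>t)\le Q(t)\le\mathbb P(\xi\ge t).\tag{1}$$

Call $Q$ *symmetric* if $Q(-t)=1-Q(t)$ for all $t$. For a bandwidth $h>0$, the estimator $\widehat f_{n,\epsilon,h}$ of [D] is any minimizer over $\mathcal F_{\rm lin}$ of

$$\widehat E_{n,\epsilon,h}(f_w)=\frac1n\sum_{i=1}^nQ\Big(\frac{z_i^\top w-\epsilon}{h}\Big).$$

**Remark 3.1.** Section 3.1 of [D] calls $Q$ increasing, which is a misprint: its examples and proof use survival functions. That proof also uses symmetry, in its equation (38), and its Gaussian and sigmoid examples are symmetric. We read the theorems of [D] with these conventions. Our bounds also cover asymmetric $Q$, at the price of a left-tail term. Appendix D shows that this term cannot be dropped.

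### 3.2. Link with a Random Attack Budget

Smoothing the loss amounts to replacing the budget $\epsilon$ by the random, possibly negative, budget $\epsilon+h\xi$.

**Lemma 3.1.** *If $F_w$ is continuous, then for every sample, every $\epsilon$ and every $h>0$,*

$$\big|\widehat E_{n,\epsilon,h}(f_w)-\mathbb E_\xi F_w(\epsilon+h\xi)\big|\le\Delta_n.$$

*Proof.* If $Q$ is continuous, (1) gives $Q((m-\epsilon)/h)=\mathbb P(m\le\epsilon+h\xi)$ for every real $m$. Averaging over $m=z_i^\top w$ yields

$$\widehat E_{n,\epsilon,h}(f_w)=\mathbb E_\xi\widehat F_w(\epsilon+h\xi).\tag{2}$$

The claim follows because $|\widehat F_w-F_w|\le\Delta_n$ everywhere.

If $Q$ has jumps, (1) places $\widehat E_{n,\epsilon,h}(f_w)$ between the right side of (2) and the same average of the left limits of $\widehat F_w$. These left limits are also within $\Delta_n$ of the continuous function $F_w$. □

## 4. Statistical Analysis

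### 4.1. Assumptions

The assumption on the data is that of [D].

**Assumption 4.1** (Small ball). *There is a non-decreasing function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0^+$, such that $\mathbb P(|z^\top w-u|\le\delta)\le\eta(\delta)$ whenever $\|w\|_\star=1$, $u\in\mathbb R$ and $\delta>0$.*

We use it in the following form: for $\|w\|_\star=1$,

$$|F_w(u)-F_w(v)|\le\eta(\delta)\quad\text{whenever }|u-v|\le\delta.\tag{3}$$

In particular, $F_w$ is continuous. Asymptotic statements refer to $n\to\infty$ with $r_n\to0$. The functions $\eta$ and $Q$ stay fixed, while the dimension and the distribution may vary with $n$.

### 4.2. Risk-Consistency

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $n\ge5$. With probability at least $1-2n^{-4d}$, simultaneously for all $h,t>0$,*

$$\sup_{\epsilon\ge0}R_\epsilon(\widehat f_{n,\epsilon,h})\le 8r_n+2\big[\eta(ht)+Q(t)+1-Q(-t)\big].\tag{4}$$

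*In particular, if $Q$ is symmetric and $h_n\to0$, then w.h.p.*

$$\sup_{\epsilon\ge0}R_\epsilon(\widehat f_{n,\epsilon,h_n})\le 4\lambda(h_n)+8\sqrt{\frac{d\log n}{n}}\longrightarrow0,\tag{5}$$

*where $\lambda(h)=\eta\big(h\sqrt{\log 1/h}\big)+Q\big(\sqrt{\log 1/h}\big)$.*

Statement (5) is Theorem 4.1 of [D], with explicit constants. Since (4) holds for all $h$ on a single event, the bandwidth may also be chosen from the data. The proof is in Appendix A.

### 4.3. The Minimax Rate

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $n\ge5$ and $\mathbb E|\xi|<\infty$. With probability at least $1-2n^{-4d}$, simultaneously for all $h,\delta>0$,*

$$\sup_{\epsilon\ge0}R_\epsilon(\widehat f_{n,\epsilon,h})\le 8r_n+2\Big(1+\frac h\delta\,\mathbb E|\xi|\Big)\eta(\delta).\tag{6}$$

*In particular, if $\eta(\delta_n)\le r_n$ and $h_n=O(\delta_n)$, then w.h.p. $\sup_{\epsilon\ge0}R_\epsilon(\widehat f_{n,\epsilon,h_n})=O(r_n)$.*

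The proof is in Appendix B. Theorem 4.2 of [D] is the special case of exponential tails, $\delta_n=\eta^{-1}(r_n)$ and $h_n\asymp\delta_n^{1+\Omega(1)}$. Indeed, exponential tails give $\mathbb E|\xi|<\infty$. Moreover, $\eta(1)>0$ and $r_n\to0$ force $\delta_n\le1$ eventually, so $h_n=O(\delta_n)$.

As noted in [D], this is the minimax rate of ordinary linear classification up to the logarithm. If the margins have densities bounded by a constant, then $\eta(\delta)=O(\delta)$, and every bandwidth $h_n=O(r_n)$ attains it.

## 5. Related Work

### 5.1. The Original Proof

The only earlier proof of these theorems that we know is the one in [D]. It applies the Vapnik–Chervonenkis theorem twice: to the robust loss class, and to complements of slabs around the threshold (Proposition B.1 and Lemma B.1 there). The two VC dimensions are bounded through pseudo-dimension and rules for unions and intersections of classes (Lemmas C.1 and C.2 there).

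We keep the standard comparison of a minimizer with a competitor, but pass to the population *before* removing the smoothing. The smoothing error is then deterministic, and (3) bounds it directly. The slab class, the second uniform law and both dimension computations disappear. In addition, the classes in [D] are defined for a fixed $\epsilon$, whereas here the supremum over $\epsilon$ needs no further argument.

### 5.2. Smoothed Empirical Distributions

For fixed $w$, identity (2) is the classical form of a kernel-smoothed empirical distribution function (Nadaraya, 1964). Bounding its error by the unsmoothed error plus a bias is a standard device in that literature; see Winter (1979) and Yukich (1989), and Mason & Swanepoel (2013) for results uniform in the bandwidth. Section 3.2 of [D] mentions the convolution interpretation, but the proofs there do not use it. Our contribution is the observation that this device, applied in all directions $w$ at once, proves the theorems of [D].

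For $\epsilon=0$, the estimator is, up to normalization, the smoothed maximum score estimator of Horowitz (1992).

### 5.3. Uniform Convergence for Half-Spaces

Lemma C.1 is classical, and we prove it only for completeness. The symmetrization goes back to Vapnik & Chervonenkis (1971). The counting step is the familiar support-vector form of sample compression (cf. Littlestone & Warmuth, 1986). Cullina et al. (2018) computed the adversarial VC dimension of half-spaces, which gives guarantees for minimizing the unsmoothed robust loss at a fixed budget.

## 6. Conclusion

The regret of the smoothed estimator is at most twice the sum of the half-space deviation $\Delta_n$ and a deterministic bias. Bounding the bias by a tail probability gives consistency, and bounding it by a first moment gives the $\widetilde O(\sqrt{d/n})$ rate. As in [D], the guarantees concern global minimizers, and we do not address the cost of computing them.

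## References

Bao, H., Scott, C., and Sugiyama, M. Calibrated surrogate losses for adversarially robust classification. In *COLT*, PMLR 125, pp. 408–451, 2020.

Cullina, D., Bhagoji, A. N., and Mittal, P. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.

[D] Dohmatob, E. Consistent adversarially robust linear classification: Non-parametric setting. In *ICML*, PMLR 235, pp. 11149–11164, 2024.

Horowitz, J. L. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3):505–531, 1992.

Littlestone, N. and Warmuth, M. K. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

Mason, D. M. and Swanepoel, J. W. H. Uniform in bandwidth limit laws for kernel distribution function estimators. *IMS Collections*, 9:241–253, 2013.

Nadaraya, E. A. Some new estimates for distribution functions. *Theory of Probability and Its Applications*, 9, 1964.

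Vapnik, V. N. and Chervonenkis, A. Y. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Winter, B. B. Convergence rate of perturbed empirical distribution functions. *Journal of Applied Probability*, 16, 1979.

Yukich, J. E. A note on limit theorems for perturbed empirical processes. *Stochastic Processes and their Applications*, 33, 1989.

---

# Supplementary Material

## A. An Oracle Bound: Proof of Theorem 4.1

Define the deterministic bias

$$b(h)=\sup_{\|w\|_\star=1,\ \epsilon\ge0}\mathbb E_\xi\big|F_w(\epsilon+h\xi)-F_w(\epsilon)\big|.$$

By Lemma 3.1, $|\widehat E_{n,\epsilon,h}-E_\epsilon|\le\Delta_n+b(h)$ on $\mathcal F_{\rm lin}$. Apply this at $\widehat f_{n,\epsilon,h}$ and at an arbitrary $g\in\mathcal F_{\rm lin}$. Since $\widehat E_{n,\epsilon,h}(\widehat f_{n,\epsilon,h})\le\widehat E_{n,\epsilon,h}(g)$, we obtain

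$$\sup_{\epsilon\ge0}R_\epsilon(\widehat f_{n,\epsilon,h})\le2\Delta_n+2b(h).\tag{7}$$

The integrand in $b(h)$ is at most $\eta(ht)$ when $|\xi|\le t$, by (3), and at most 1 otherwise. Hence, by (1),

$$b(h)\le\eta(ht)+\mathbb P(|\xi|>t)\le\eta(ht)+Q(t)+1-Q(-t).$$

Lemma C.1 gives $\Delta_n\le4r_n$ with probability at least $1-2n^{-4d}$, which proves (4).

For (5), use symmetry and take $t=\sqrt{\log1/h_n}$. Then $t\to\infty$ and $h_nt\to0$, so $\lambda(h_n)\to0$. □

## B. A First-Moment Bound on the Bias: Proof of Theorem 4.2

Cut the segment between $\epsilon$ and $\epsilon+h\xi$ into at most $1+h|\xi|/\delta$ pieces of length at most $\delta$. Applying (3) to each piece and taking expectations gives

$$b(h)\le\Big(1+\frac h\delta\,\mathbb E|\xi|\Big)\eta(\delta).$$

Together with (7) and Lemma C.1, this proves (6). □

## C. The Half-Space Bound

**Lemma C.1.** *For any distribution of $z$ and any $n\ge5$, we have $\mathbb P(\Delta_n\ge4r_n)\le2n^{-4d}$.*

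*Proof.* **Counting.** We first show that closed half-spaces cut at most $N=(4n+1)^{d+1}$ subsets out of any points $p_1,\dots,p_{2n}\in\mathbb R^d$. Put $a_j=(p_j,-1)$. If a half-space cuts out the index set $S$, then rescaling its parameter $v=(w,u)$ shows that the polyhedron

$$\{v\in\mathbb R^{d+1}:\ a_j^\top v\le0\text{ for }j\in S,\quad a_j^\top v\ge1\text{ for }j\notin S\}$$

is nonempty. Let $v_S$ be its point of least Euclidean norm, and let $A$ be the affine subspace defined by the constraints that are tight at $v_S$.

Near $v_S$, the subspace $A$ lies in the polyhedron. So $v_S$ minimizes the squared norm on $A$ locally, and by strict convexity it is the unique global minimizer. Thus $A$ determines $v_S$, which determines $S=\{j:a_j^\top v_S\le0\}$. Finally, $A$ is defined by at most $d+1$ of the $4n$ equations $a_j^\top v=0$ and $a_j^\top v=1$. This leaves at most $N$ possibilities.

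**Symmetrization.** Let $z_1',\dots,z_n'$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For a closed half-space $H$, put $c_i(H)=1_H(z_i)-1_H(z_i')\in\{-1,0,1\}$. For $r>0$,

$$\mathbb E\,e^{rn\Delta_n}\le\mathbb E\sup_He^{r|\sum_ic_i(H)|}=\mathbb E\sup_He^{r|\sum_i\sigma_ic_i(H)|}\le2N(\cosh r)^n\le2Ne^{nr^2/2}.$$

The first step is Jensen's inequality over the copy. The second holds because swapping $z_i$ and $z_i'$ preserves the joint law. For the third, condition on both samples, bound the supremum by the sum over the at most $N$ vectors $c(H)$, and use $e^{|s|}\le e^s+e^{-s}$.

Markov's inequality now gives $\mathbb P(\Delta_n\ge r)\le2Ne^{-nr^2/2}$. For $r=4r_n$ the exponential equals $n^{-8d}$, and $N\le n^{2(d+1)}\le n^{4d}$ when $n\ge5$. □

These suprema are measurable, because they may be restricted to rational $(w,u)$. Indeed, if $\|w_k-w\|_2\le k^{-2}$ and $u_k-u\in[1/k,2/k]$, the corresponding half-space indicators converge pointwise.

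## D. The Left Tail Cannot Be Ignored

This appendix supports Remark 3.1 and is not used in the proofs above. It shows that conditions on the right tail of $Q$ alone do not give the rates in [D].

Let $d=1$, so that $w=\pm1$. Let $z$ be an equal mixture of the uniform laws on $[-2,-1]$ and $[0,64]$. Assumption 4.1 holds with $\eta(\delta)=\delta$. Take the continuous, strictly decreasing function

$$Q(t)=\tfrac12e^{-t^2}\quad(t\ge0),\qquad Q(t)=1-\tfrac12(1-t)^{-1/2}\quad(t<0).$$

Put $h=r_n^{3/2}\le1$ and $\epsilon=\sqrt h$. Integrating over the two components gives

$$\mathbb E\,\widehat E_{n,\epsilon,h}(f_{+1})\le\frac12\Big(1-\frac12\sqrt{\frac{h}{h+2+\epsilon}}\Big)+\frac{\epsilon+h}{128}\le\frac12-\frac{7\sqrt h}{64},$$

$$\mathbb E\,\widehat E_{n,\epsilon,h}(f_{-1})\ge\frac1{128}\int_0^{64}\Big(1-\frac12\sqrt{\frac hs}\Big)\,ds=\frac12-\frac{4\sqrt h}{64}.$$

Both empirical risks have variance at most $1/n=o(h)$, so by Chebyshev's inequality the estimator selects $w=+1$ w.h.p. But $E_\epsilon(f_{+1})=\frac12+\frac{\epsilon}{128}$ and $E_\epsilon(f_{-1})=\frac12$. The regret is therefore $r_n^{3/4}/128$ w.h.p., whereas $\lambda(h)+r_n=O(r_n)$.
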